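# Testing Identification by Inequalities in Mediation and Dynamic Treatment Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing tests of identification maintain a time order and faithfulness, and infer exogeneity from independences in the data. We determine when these two assumptions point identify a causal effect, for any number of discrete variables, treatments and outcomes, allowing any feature of the observed distribution to be used. Independences are not the only evidence. The violation of an inequality can reveal one hidden confounder, which under faithfulness rules out another. Effects that no equality restriction can establish are then point identified. We give an explicit test of this kind for a design with a treatment, a mediator and two invalid instruments. We then characterize graphically which confounders can be revealed. This classifies every effect as identified always, sometimes, or almost never. The middle case cannot occur with a single treatment and only pre-treatment covariates, and recognizing it in general is NP-complete.

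*JEL Classification:* C12, C14, C21

## 1 Introduction

Evaluations of mediators and of treatment sequences usually assume that each treatment is exogenous given the observed past. Entner, Hoyer and Spirtes (2013) and Huber and Kueck (2022) show that, for a single treatment, this can be inferred from the conditional independence of a suspected instrument and the outcome. Huber, Kloiber and Lafférs (2024), henceforth HKL, carry the argument over to a treatment followed by a mediator. What must be maintained is the absence of reverse causality, together with faithfulness.

The conditions of HKL are sufficient for identification. They leave open whether anything else in the data could establish it when the test rejects. One might expect only other equality restrictions to help. Adding a confounder never makes a causal model harder to fit, so an inequality cannot directly show that a confounder is absent.

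This study shows that inequalities nevertheless deliver point identification, and it determines exactly when. An inequality can show that a confounder is *present*. Under faithfulness, certain confounders exclude each other, because together they would destroy an observed independence. Detecting one of them therefore proves the absence of the other.

We obtain three results. Theorem 1 exhibits the phenomenon in the five-variable design of HKL, with an explicit inequality that establishes exogeneity when all of their testable implications fail. Theorem 2 treats arbitrary graphs. It gives a path condition separating the confounders that a distribution can force from those that can always be removed. Theorem 3 gives a condition on the observed distribution that is sufficient for point identification and, outside a lower-dimensional set, necessary. It also decides from the independences alone whether identification holds always, sometimes, or almost never.

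The closest earlier results are the complete identification algorithms of Jaber, Zhang and Bareinboim (2019) and Chen and Mooij (2026), which build on the visible edges of Zhang (2008). They decide whether one formula is valid in all graphs with given independences, which corresponds to our "always" case. They do not ask which of these graphs can generate the distribution at hand. Bhattacharya and Nabi (2022) go beyond ordinary independences by using a Verma constraint, which is again an equality.

Our paper is also related to the literature on inequality constraints, from Pearl (1995) to Sachs et al. (2026). It is known that these can distinguish graphs with the same independences. Evans (2016) gives sufficient conditions for two graphs to generate the same distributions, and Evans (2023) characterizes the graphs equivalent to one without hidden variables. Ansanelli, Wolfe and Spekkens (2025) compare all ordered graphs on three variables and, in part, on four. Our removal of confounders generalizes the splitting of latent variables in Evans (2016). Our detection argument uses the fact that three perfectly correlated variables need a common cause (Fritz, 2012; Steudel and Ay, 2015). To our knowledge, neither the consequence for point identification nor the characterization has been given before.

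Section 2 states the assumptions and treats the design of HKL. Section 3 characterizes detectable confounding, and Section 4 characterizes identification. Section 5 discusses testing and Section 6 concludes. All proofs are in the Appendix.

## 2 Assumptions and implications with two suspected instruments

Variables $X_1,\dots,X_m$ are measured in this order, and we refer to them by their indices. Each has a finite support with at least two values. Their joint support is $\mathcal X$ and their joint distribution is $P$.

A *causal model* consists of independent unobservables, called *sources*, and one equation per variable. The equation computes the variable from some sources and some earlier variables, its parents. The graph of the model has $x\to y$ if $x$ is a parent of $y$. It has $x\leftrightarrow y$ if some source enters both equations, in which case $x$ and $y$ are *spouses*.

Sources are otherwise unrestricted. Unobservables that respond to observed variables are covered too, since they can be substituted out (Evans, 2016). *Separation* means d-separation, with each bidirected edge read as a hidden common cause.

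**Assumption 1 (Time order and faithfulness).** *$P$ is generated by a causal model. A conditional independence holds among the observed variables if and only if the corresponding separation holds in the graph of that model.*

**Assumption 2 (Common support).** *$P(x)>0$ for all $x\in\mathcal X$.*

Let $A$ and $Y$ be disjoint sets of treatments and outcomes. The *effect* is the distribution of $X_Y$ when $X_A$ is set to a given value. This covers total, dynamic and controlled direct effects. The effect is *point identified at $P$* if it is the same in all models that generate $P$ and satisfy Assumption 1.

Consider now the design of HKL, with variables in the order $Z_1,D,Z_2,M,Y$. Here $D$ is the treatment, $M$ is the mediator, and $Z_1,Z_2$ are their suspected instruments. Let these four take the values 0 and 1. Writing $t_+=\max(t,0)$, consider the conditions

$$Z_1\perp Z_2\quad\text{and}\quad Z_1\not\perp Z_2\mid D,\tag{TI1}$$

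$$Y\perp M\mid D,Z_1\quad\text{and}\quad Y\not\perp M\mid D,Z_1,Z_2,\tag{TI2}$$

$$\kappa:=\operatorname{Cov}(D,Z_2\mid Z_1=1)^2+\big(|\operatorname{Cov}(M,Z_2\mid Z_1=0)|-P(D=1\mid Z_1=0)\big)_+^2>\tfrac1{16}.\tag{TI3}$$

**Theorem 1.** *Under Assumptions 1 and 2, (TI1)–(TI3) imply $Y(d)\perp D\mid Z_1$ for the potential outcomes $Y(d)$. Hence $E[Y(d)]=E\big[E[Y\mid D=d,Z_1]\big]$.*

For intuition, let $Z_1$ indicate that a program is available. Suppose that $Z_2$ strongly predicts participation where the program is available, and strongly predicts $M$ where it is not. Then $D$ and $M$ must share a source. If $D$ also shared one with $Y$, conditioning on $D$ would make $M$ and $Y$ dependent, against (TI2).

The conditions can be met. Start from the graph

$$Z_1\to D,M,Y,\qquad D\to M,Y,\qquad Z_2\leftrightarrow D,M,Y,\tag{1}$$

and add $D\leftrightarrow M$. The only separations are the two in (TI1) and (TI2). With independent fair coins $Z_1$ and $\zeta$, the model $D=Z_1\zeta$, $Z_2=M=\zeta$ has $\kappa=1/8$. Almost all small perturbations of it within this graph satisfy Assumptions 1 and 2 and (TI1)–(TI3). Both instruments are invalid there, and all three implications in Theorem 1 of HKL fail.

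The inequality cannot be dropped. Adding $D\leftrightarrow Y$ to (1) instead gives the same separations. A distribution generated by (1) itself is compatible with that graph, and then nothing beyond the bounds of Manski (1990) is identified (Lemma 6 in the Appendix).

## 3 Detectable confounding

We return to $m$ variables. Fix a set $\mathcal I$ of independence statements that is the set of separations of some graph. Let $\mathcal P$ be the set of distributions that satisfy Assumptions 1 and 2 and have exactly these independences. Let $\mathcal M(G)$ be the set of distributions generated by models whose graph is contained in $G$.

A graph with separations $\mathcal I$ is *maximal* if no edge consistent with the time order can be added without changing them. A model generating $P\in\mathcal P$ satisfies Assumption 1 exactly when its graph is contained in a maximal graph. We write $x\Rightarrow y$, and speak of a *bow*, if both $x\to y$ and $x\leftrightarrow y$ are present.

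**Lemma 1.** *All maximal graphs have the same adjacencies and the same directed edges. Deleting the bidirected edge of every bow therefore always gives the same graph $G^\circ$, which we call the core. The core has separations $\mathcal I$. The sets $\mathcal M(G^\circ)$ and $\mathcal M(H)$, for all maximal $H$, have the same irreducible Zariski closure $\mathcal V$.*

The core is a maximal ancestral graph in the sense of Richardson and Spirtes (2002). Maximal graphs differ only in which of its directed edges are confounded, and no polynomial equality tells them apart.

We call a semialgebraic subset of $\mathcal P$ *full-dimensional* if it has the dimension of $\mathcal V$. "Almost all" means all outside a semialgebraic set of smaller dimension.

Say that $e$ is *blind to* $v$ if the core contains a path

$$z\ {*}\!\!\to q_1\leftrightarrow\cdots\leftrightarrow q_k\leftrightarrow u\leftrightarrow e,\qquad k\ge0,\tag{2}$$

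in which every $q_i$ is a parent of $e$, the vertex $z$ is not adjacent to $e$, and $u$ is $v$ or an ancestor of $v$. The first edge is $\to$ or $\leftrightarrow$, and it points into $u$ if $k=0$. Informally, $v$ has an input that $e$ cannot know.

An edge $v\to b$, or a bow on it, is *detectable* if $v$ and $b$ have a common spouse in the core that is blind to $v$. In (1), the edge $D\to M$ is detectable, with $z=Z_1$, $u=D$ and $e=Z_2$.

**Theorem 2.** *Let $H$ be a maximal graph.*

*(a) If a maximal graph $H'$ contains every detectable bow of $H$, then $\mathcal M(H)\subseteq\mathcal M(H')$, whatever the supports.*

*(b) If all supports are large enough, there is a full-dimensional set of $P\in\mathcal P\cap\mathcal M(H)$ such that every maximal graph generating $P$ contains every detectable bow of $H$.*

In particular, $\mathcal M(H)\subseteq\mathcal M(H')$ holds for all supports if and only if $H'$ contains the detectable bows of $H$. Part (b) says more, since one distribution reveals all of these bows at once.

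## 4 Necessary and sufficient conditions for identification

Call a set of vertices *connected* if it is connected by the bidirected edges inside it. Let $Y^*$ consist of $Y$ and all vertices with a directed path to $Y$ in the core that avoids $A$.

A *hedge* is a pair of nonempty connected sets $F'\subset F$ such that $F'\subseteq Y^*$, the set $F$ meets $A$, and every vertex of $F\setminus F'$ has a child in $F$. This is the obstruction to identification in a known graph (Shpitser and Pearl, 2006).

A directed edge from $A$ to $Y^*$ is *critical*. A set of directed edges is *admissible* if turning all of them into bows in the core leaves the separations unchanged. Let $\mathcal B$ be the union of $\mathcal M(H)$ over the maximal graphs $H$ with a bow on a critical edge. This is a compact semialgebraic set that depends only on $\mathcal I$, $A$, $Y$ and the supports.

**Theorem 3.** *(a) If the core has no hedge and $P\in\mathcal P\setminus\mathcal B$, the effect is point identified at $P$ and is given by the identification formula of the core. At almost all other $P\in\mathcal P$ it is not point identified.*

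*(b) Exactly one of the following cases applies.*

1. *(Always.) The core has no hedge and no single critical edge is admissible. The effect is then point identified at every $P\in\mathcal P$.*
2. *(Sometimes.) The core has no hedge, some critical edge is admissible, and there is an admissible set $\mathcal E$ of detectable edges such that $\mathcal E\cup\{c\}$ is inadmissible for every critical edge $c$. The effect then fails to be point identified on a full-dimensional set. If the supports are large enough, it is point identified on another full-dimensional set.*
3. *(Almost never.) In all remaining cases, the effect is not point identified at almost all $P\in\mathcal P$, whatever the supports.*

In case 2, both sets are Zariski dense in $\mathcal V$. No finite list of independence, Verma or rank restrictions can therefore decide identification. Graph (1) belongs to this case, with $\mathcal E=\{D\to M\}$, and Theorem 1 shows that binary variables suffice there.

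The next result explains why the phenomenon is absent from the single-treatment literature.

**Corollary 1 (When independence tests suffice).** *(a) Case 2 does not occur if the core has no bidirected edge.*

*(b) Suppose that the last two variables are the only treatment and the only outcome. Then either the effect is point identified at every $P\in\mathcal P$, or its identified set is given by the Manski bounds at every $P\in\mathcal P$.*

With further post-treatment variables, the search over $\mathcal E$ in Theorem 3 cannot be replaced by a polynomial-time rule unless P = NP.

**Corollary 2 (Complexity).** *Given a graph with separations $\mathcal I$, deciding whether case 2 applies is NP-complete, even for a single treatment.*

## 5 Testing

Take $\mathcal I$ as given, with a core free of hedges. By Theorem 3, the hypothesis to be tested is

$$H_0:\ P\in\mathcal B.$$

Here it is a *rejection* that establishes identification, whereas the test of HKL supports identification by not rejecting.

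Let $\hat P$ be the empirical distribution of $n$ i.i.d. observations. Reject if

$$\min_{Q\in\mathcal B}\|\hat P-Q\|_1>\sqrt{2\big(|\mathcal X|\log2+\log(1/\alpha)\big)/n}.$$

Hoeffding's inequality and a union bound over sign vectors give $\Pr(\|\hat P-P\|_1>t)\le2^{|\mathcal X|}e^{-nt^2/2}$. The test therefore has level $\alpha$ in finite samples. It is consistent against every $P\notin\mathcal B$, because $\mathcal B$ is closed.

The minimum is a polynomial optimization problem and may be expensive to compute. In the design of Section 2, a one-sided test of $\kappa\le1/16$ is a simple sufficient substitute. Learning $\mathcal I$ itself remains subject to the limits on uniform inference described by Robins et al. (2003).

## 6 Conclusion

Under a time order and faithfulness, identification does not depend on equality restrictions alone. Evidence that one relation is confounded can prove that another is not. We have characterized when such evidence can exist and which effects it identifies.

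The results assume finite supports and a total order. Faithfulness is imposed on the observed variables only, and the positive results also hold under any stronger version of it. We have not determined the smallest supports for which Theorem 2(b) holds.

## Appendix

### A.1 Notation and cited results

We write $\mathrm{pa}$ for parents and $\mathrm{an}$ for ancestors, counting a vertex as its own ancestor. Let $\mathrm{fa}(C)=C\cup\mathrm{pa}(C)$, and let $N[C]$ consist of $C$ and its spouses.

A set $W$ is *ancestral* if $\mathrm{an}(W)=W$. Its maximal connected subsets are its *districts*. The undirected graph $G[W]$ *joins* two vertices if both lie in $\mathrm{fa}(C)$ for some district $C$ of $W$.

**(F1)** A set $S$ separates $x$ and $y$ if and only if it meets every path between them in $G[\mathrm{an}(S\cup\{x,y\})]$ (Richardson, 2003). Separation implies conditional independence. Two consequences are immediate.

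- A separation survives adding to $S$ any further vertex of $\mathrm{an}(S\cup\{x,y\})$.
- Vertices $x$ and $y$ can be separated if and only if they are not joined in $G[\mathrm{an}\{x,y\}]$. In that case $\mathrm{an}\{x,y\}\setminus\{x,y\}$ separates them.

**(F2)** By Carathéodory's theorem, one source with $|\mathcal X|$ values per bidirected clique suffices to generate $\mathcal M(G)$ (Rosset, Gisin and Wolfe, 2018). Hence $\mathcal M(G)$ is the polynomial image of a polytope $\Theta_G$, whose coordinates are the source distributions and the kernels $k_v(x_v\mid\text{parents, sources})$. In particular, $\mathcal M(G)$ is compact and semialgebraic, with irreducible Zariski closure. Parameters outside a proper algebraic subset give positive and faithful distributions (Meek, 1995).

**(F3)** The dimension of $\mathcal M(G)$ is $\sum_E\prod_{v\in E}(|\mathcal X_v|-1)$. The sum runs over the sets $E$ with $C\setminus\mathrm{pa}(C)\subseteq E\subseteq\mathrm{fa}(C)$ for some nonempty connected $C$ (Evans, 2018).

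**(F4)** If $G$ has no hedge, the effect is given at all positive $P\in\mathcal M(G)$ by a rational function of $P$ that is defined at every positive distribution. Hedges can be found in polynomial time (Shpitser and Pearl, 2006).

**(F5)** For a nonempty semialgebraic set $S$, $\dim(\bar S\setminus S)<\dim S$ (Bochnak, Coste and Roy, 1998).

### A.2 Proof of Theorem 1

By faithfulness and (F1), $D$ is not an ancestor of $Z_2$, and $Z_2$ is not an ancestor of $M$ or $Y$. The pairs $(Z_1,Z_2)$ and $(M,Y)$ are not adjacent. So $Z_2$ is a function of sources that do not enter $Z_1$. Given $Z_1$, these sources keep their distribution and stay independent of the others.

Suppose that $D$ and $M$ share no source. Let $\gamma$ be the conditional mean of $Z_2$ given the sources it shares with $D$. Let $\lambda$ be its conditional mean given those it shares with $M$. The two sets of sources are disjoint, so

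$$\operatorname{Var}\gamma+\operatorname{Var}\lambda\le\operatorname{Var}Z_2\le\tfrac14.$$

Let $M(0)$ be the potential mediator under $D=0$. In its covariances with $D$ and with $M(0)$ given $Z_1$, the variable $Z_2$ can be replaced by $\gamma$ and by $\lambda$, respectively. By Cauchy–Schwarz,

$$\operatorname{Cov}(D,Z_2\mid Z_1=1)^2\le\tfrac14\operatorname{Var}\gamma,\qquad\operatorname{Cov}(M(0),Z_2\mid Z_1=0)^2\le\tfrac14\operatorname{Var}\lambda.$$

Replacing $M(0)$ by $M$ changes the second covariance by at most $P(D=1\mid Z_1=0)$. Thus $\kappa\le1/16$, contradicting (TI3). Hence $D\leftrightarrow M$.

By (TI2) and (F1), $Y$ is then not in the district of $D$ within $\{Z_1,D,M,Y\}$. So $D$ and $Y$ share no source, and at most one of them shares a source with $Z_1$. Their sources are therefore independent given $Z_1$. Since $\mathrm{pa}(Y)\subseteq\{Z_1,D\}$, the claim follows. ∎

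### A.3 Proof of Lemma 1

**Lemma 2.** *In a maximal graph $H$ the following hold.*

*(a) If distinct $x,y$ lie in a connected subset of $\mathrm{an}\{x,y\}$, then $x\leftrightarrow y$.*

*(b) Vertices $x<y$ are adjacent if and only if they cannot be separated. If they are adjacent and $x\in\mathrm{an}(y)$, then $x\to y$.*

*(c) If $x\Rightarrow y$, then $\mathrm{pa}(x)\subseteq\mathrm{pa}(y)$ and $N[x]\subseteq N[y]$. In particular, $\Rightarrow$ is transitive.*

*(d) If $\mathrm{fa}(B)\subseteq\mathrm{pa}(y)$ and $N[B]\subseteq B\cup N[y]$, then $B\subseteq N[y]$.*

*Proof.* By (F1) and maximality, an edge is present if adding it changes neither the ancestral sets $W$ nor the graphs $H[W]$.

(a) The edge $x\leftrightarrow y$ changes no district of an ancestral set.

(b) Adjacent vertices cannot be separated. Conversely, let $x,y\in\mathrm{fa}(C)$ with $C\subseteq\mathrm{an}\{x,y\}$ connected. Then $y\in C$, since $y$ is last. If $x\notin\mathrm{an}(y)$, then $x$ has no child in $C$, so $x\in C$ and (a) applies. If $x\in\mathrm{an}(y)$, every ancestral set containing $y$ contains $C$, so adding $x\to y$ changes nothing.

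(c) A parent of $x$ lies in $\mathrm{fa}(\{x,y\})$, so (b) applies. For a spouse $s\ne y$ of $x$, apply (a) to $\{s,x,y\}$.

(d) Let $W\ni y$ be ancestral. A district $C$ of $W$ that meets $B$ and does not contain $y$ lies inside $B$, so $\mathrm{fa}(C)\subseteq\mathrm{pa}(y)$. Merging such districts with that of $y$ leaves $H[W]$ unchanged. ∎

**Directed edges.** By Lemma 2(b), adjacency is determined by $\mathcal I$. Suppose that $x\to y$ belongs to a maximal graph $H'$ but not to $H$. Then $x\leftrightarrow y$ in $H$, and adding $x\to y$ to $H$ destroys a separation of some $s$ and $t$ by some $S$.

Put $W=\mathrm{an}_H(S\cup\{s,t\})$ and $W^+=W\cup\mathrm{an}_H(x)$. The new edge joins no new pair in a set containing both $x$ and $y$, because they share a district. Hence $y\in W$, $x\notin W$, and $H[W^+]$ has a path from $s$ to $t$ avoiding $S$. In $H$, the vertex $x$ has no child in $W^+$. Its neighbors in $H[W^+]$ are therefore pairwise joined, and the path can be chosen to avoid $x$.

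List the vertices of this path that lie in $W$. Some consecutive pair $s',t'$ in the list is not joined in $H[W]$. So $W\setminus\{s',t'\}$ separates $s'$ and $t'$ in $H$, and it ceases to do so when $x$ is added. The same must hold in $H'$. This contradicts (F1), because in $H'$ the vertex $x$ is a parent of $y\in W$.

The core is thus well defined. By Lemma 2(b), neither of two spouses in the core is an ancestor of the other.

For $C$ connected in a maximal graph $H$, let $\mathrm{top}(C)$ be the set of $t\in C$ for which there is no $c\in C$ with $t\Rightarrow c$.

**Lemma 3.** *The set $\mathrm{top}(C)$ is connected in the core. Moreover, $\mathrm{pa}(\mathrm{top}(C))=\mathrm{pa}(C)$ and $\mathrm{fa}(\mathrm{top}(C))=\mathrm{fa}(C)$.*

*Proof.* By transitivity, each $c\in C$ has some $c'\in\mathrm{top}(C)$ with $c=c'$ or $c\Rightarrow c'$. Lemma 2(c) gives the two equalities. If $c\leftrightarrow d$, then $d\in N[c']$, and so $c'\in N[d]\subseteq N[d']$. Thus $c'=d'$ or $c'\leftrightarrow d'$. The latter edge is not part of a bow, since both ends lie in $\mathrm{top}(C)$. ∎

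Lemma 3 gives $G^\circ[W]=H[W]$ for every ancestral $W$, so the core has separations $\mathcal I$. It also shows that the sets $E$ in (F3) are the same for $G^\circ$ and $H$. Hence $\mathcal M(G^\circ)\subseteq\mathcal M(H)$ have equal dimension, and their irreducible closures coincide. This proves Lemma 1. ∎

### A.4 Proof of Theorem 2(a)

The first step shows that a spouse which is not blind can be given all that it needs to recompute $v$.

**Lemma 4.** *Suppose that $v\to b$ is not detectable and that $e$ is a common spouse of $v$ and $b$ in the core. Let $S=\mathrm{an}(v)\setminus\mathrm{an}(e)$. Then $\mathrm{pa}(S)\subseteq S\cup\mathrm{pa}(e)$, and $N[S]\subseteq N[e]$ in every maximal graph $H$.*

*Proof.* Let $u\in S$ be a core spouse of $e$, and let $p\to u$. Then $p$ is adjacent to $e$, as otherwise $e$ would be blind to $v$. It is not a child of $e$, since $e\notin\mathrm{an}(u)$. So $p$ is a parent or a core spouse of $e$. Every vertex of $S$ has a directed path to $v$ inside $S$. Working backwards from $v$, all vertices of $S$ are core spouses of $e$, and $\mathrm{pa}(S)\subseteq S\cup\mathrm{pa}(e)$.

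Let $B$ be the set of parents of $e$ that are linked to $S$ in $H$ by a bidirected path through parents of $e$. We claim that every $z\ne e$ in $\mathrm{pa}(B)\cup N[B\cup S]$ is adjacent to $e$.

Otherwise, take a shortest path $z\ {*}\!\!\to q_1\leftrightarrow\cdots\leftrightarrow q_k\leftrightarrow u$ in $H$ with $u\in S$, all $q_i\in\mathrm{pa}(e)$, and $z\ne e$ not adjacent to $e$. Suppose that one of its bidirected edges belongs to a bow $x\Rightarrow y$.

- If $x=q_i$, Lemma 2(c) lets us skip $x$, which shortens the path.
- If $x=u$, then either $y=q_k$ and $u\in\mathrm{an}(e)$, or $y=z$ and $e\in N[z]$. Both are impossible.
- If $x=z$, we use the directed edge instead.

So the path can be taken in the core, and $e$ is blind to $v$. This contradiction proves the claim.

By Lemma 2(b), $\mathrm{pa}(B)\subseteq\mathrm{pa}(e)$. Also, each $z\in N[B\cup S]$ lies in $B\cup N[e]$ or is a child of $e$. We show that such a child lies in $N[e]$ too. By backward induction along the time order, we may assume the lemma for all common core spouses later than $e$. The set $C=B\cup S\cup\{e,z\}$ is connected.

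- If $v\in\mathrm{an}(z)$, then $C\subseteq\mathrm{an}(z)$, and $z\leftrightarrow e$ by Lemma 2(a).
- Otherwise, Lemma 2(a) applied to $C$ and to $C\cup\{b\}$ gives $z\leftrightarrow v$ and $z\leftrightarrow b$. Neither $v$ nor $b$ is an ancestor of $z$. Nor is $z$ an ancestor of either, because $e$ is not. So $z$ is a later common core spouse, and $e\in N[v]\subseteq N[z]$.

Thus $N[B\cup S]\subseteq B\cup N[e]$, and Lemma 2(d) gives $B\subseteq N[e]$. ∎

For $b=1,\dots,m+1$, let $G_b$ keep all directed edges of $H$, and those bidirected edges of $H$ that lie in $H'$ or have an endpoint $\ge b$. Then $G_1=H$ and $G_{m+1}\subseteq H'$. It suffices to show $\mathcal M(G_b)\subseteq\mathcal M(G_{b+1})$.

Fix $b$ and write $G=G_b$. The edges to be removed are $v\leftrightarrow b$ for $v\in L$, where $L$ is the set of $v$ with $v\Rightarrow b$ in $H$ but not in $H'$. None of these bows is detectable. Let $K$ be a maximal subset of $L$ that is connected in $G$, and put $O=N_G[K]\setminus K$.

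**Step 1: every $e\in O\setminus\{b\}$ is a core spouse of $b$, or satisfies $b\Rightarrow e$ in $H$.**

By Lemma 2(c), $e\leftrightarrow b$ in $H$. Suppose that $e\Rightarrow b$ in $H$. Since $e\notin L$ by the maximality of $K$, also $e\Rightarrow b$ in $H'$. An edge $e\leftrightarrow v$ of $G$ with $v\in K$ has both ends before $b$, so it lies in $H'$. Lemma 2(c) then gives $v\leftrightarrow b$ in $H'$, contradicting $v\in L$.

It follows that $O$ is disjoint from $\mathrm{an}(K)$ and from $L$.

**Step 2: the vertices of $O$ can recompute $X_{\mathrm{fa}(K)}$.**

Let $e\in O\setminus\{b\}$ and $v\in K$ be spouses in $G$. Put $S(v,e)=\mathrm{an}(v)\setminus\mathrm{an}(e)$. We claim that

$$N_G[u]\subseteq N_G[e]\qquad\text{for all }u\in S(v,e)\cup\{v\}.\tag{3}$$

By Step 1, either $v\Rightarrow e$, or $e$ is a common core spouse of $v$ and $b$. In the first case $S(v,e)$ is empty, and the inclusion holds in $H$, and also in $H'$ if $e<b$. In the second case it holds in both graphs by Lemma 4.

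Now let $x\leftrightarrow u$ in $G$ with $x\ne e$. Then $x\leftrightarrow e$ in $H$. If $x\ge b$ or $e\ge b$, this edge is in $G$. Otherwise $x\leftrightarrow u$ lies in $H'$, hence so does $x\leftrightarrow e$, which is again in $G$. This proves (3).

As $K$ is connected, (3) shows that $e$ is a spouse in $G$ of every vertex of $K$, and that $O$ is a bidirected clique of $G$.

Take a model with graph contained in $G$. Give each $e\in O\setminus\{b\}$ all sources of the sets $S(v,e)$, $v\in K$. By (3), and since $O$ is a clique, each source still enters a clique of $G$.

If $v\Rightarrow e$, which includes the case $e=b$, then $\mathrm{fa}(v)\subseteq\mathrm{pa}(e)$. Otherwise $e$ can evaluate the equations of $S(v,e)$ in order, by Lemma 4. Every $e\in O$ can therefore compute $\xi=X_{\mathrm{fa}(K)}$.

**Step 3: resampling.**

Let $U$ be the vector of sources entering $K$. They enter only $K\cup O$. For each possible value $\xi$, draw $T_\xi$ independently from the distribution of $U$ given that the equations of $K$ are satisfied at $\xi$. Let the table $T=(T_\xi)_\xi$ be a new source entering $O$. Each $e\in O$ now computes the realized $\xi$ and evaluates its old equation with $T_\xi$ in place of $U$.

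The equations of $\mathrm{an}(K)$ are unchanged, and among them only those of $K$ involve $U$. Given $X_{\mathrm{an}(K)}$ and the other original sources, $U$ and $T_\xi$ thus have the same distribution. All remaining variables are computed as before, with $T_\xi$ for $U$. So $P$ is unchanged.

The vertex $b$ no longer uses $U$, and hence shares no source with $K$. No edge between $b$ and $L$ has been created, since $O\cap L=\emptyset$. Treating the sets $K$ in turn gives a model with graph contained in $G_{b+1}$. ∎

### A.5 Proof of Theorem 2(b)

**A distribution for one bow.** Let $v\Rightarrow b$ be a detectable bow of $H$, with common core spouse $e$ and path (2).

We have $u\notin\mathrm{an}(e)$. Also $u\notin\mathrm{an}(z)$, since otherwise the path would make $z$ and $e$ inseparable. So no descendant of $u$, in particular neither $v$ nor $b$, lies in $\mathrm{an}\{z,e\}$.

Fix $\delta\in(0,1)$ and an integer $\ell$. Let $s_0,\dots,s_k$ be independent bits, each equal to 1 with probability $\delta$. Let $\zeta$ be an independent source entering $v$, $b$ and $e$. It is 0 with probability $1-\delta$ and is otherwise uniform on $\{1,\dots,\ell\}$. Define the outputs as follows.

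- The vertex $z$ outputs $s_0$, and $q_i$ outputs $s_{i-1}\oplus s_i$. The bits are carried by the successive edges of (2), so $u$ knows $J:=s_k$.
- On a directed path from $u$ to $v$, all vertices except $v$ output $J$.
- The vertex $v$ outputs $J\zeta$, while $b$ and $e$ output $\zeta$.
- All other vertices output 0.

The resulting distribution $Q_{\delta,\ell}$ lies in $\mathcal M(H)$. It puts mass at least $1-(k+2)\delta$ on the zero vector.

For $P_0\in\mathcal M(H)$ on any finite supports, let $P_0\otimes Q_{\delta,\ell}\in\mathcal M(H)$ be obtained by running the two models independently, so that each variable is a pair.

**Claim 1.** *If $P_0\notin\mathcal M(H')$ and $\delta$ is small enough, then $P_0\otimes Q_{\delta,\ell}\notin\mathcal M(H')$ for every $\ell$.*

Given a model for the product, feed each equation zeros for the second coordinates of its parents, and keep only its first coordinate. This model reproduces the original first coordinates whenever all second coordinates were zero. Its distribution is thus within $(k+2)\delta$ of $P_0$ in total variation. Since $\mathcal M(H')$ is closed, the claim follows.

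**Claim 2.** *For fixed $P_0$ and $\delta$, and $\ell$ large enough, no maximal graph $H'$ without $v\leftrightarrow b$ generates $P_0\otimes Q_{\delta,\ell}$.*

Suppose that one does, with finite sources by (F2). Below, $\zeta$ denotes the observed second coordinate of $e$. Likewise, $J$ denotes the observed parity of the second coordinates of $z,q_1,\dots,q_k$.

Let $R$ collect all observed coordinates except the second coordinates of $v$, $b$ and $e$. It is independent of $\zeta$, and its distribution does not depend on $\ell$. Let $h$ be the logarithm of its support size.

Put $W=\mathrm{an}\{z,e\}\setminus\{z,e\}$ and fix a possible value $w$ of $X_W$. For $j=0,1$, let $E_j=\{X_W=w,\,J=j\}$. These events are determined by $R$. Both have probability at least some $\eta>0$ not depending on $\ell$, because complementing all the $s_i$ changes $J$ and leaves $X_W$ unchanged.

Let $\Lambda$ be the sources entering both $e$ and $b$, and let $\Gamma$ be the other sources of $e$. Appending $(\Gamma,\Lambda)$ to the output of $e$ does not change the graph. So (F1) gives $(\Gamma,\Lambda,\zeta)\perp X_z\mid X_W$. Hence $(\Gamma,\Lambda,\zeta)$ has the same distribution $\mu$ given $E_0$ as given $E_1$.

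Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information. The variable $\zeta$ is a function of $(\Gamma,\Lambda,R)$, through the equation of $e$. On $E_1$ it is also a function of $R$ and the sources $U_v$ of $v$, because neither $e$ nor $b$ is a parent of $v$. Since $v$ and $b$ share no source, $(U_v,\Gamma)$ is independent of $\Lambda$. Therefore

$$\eta\,\mathsf H(\zeta\mid\Gamma,R,E_1)\le\mathsf I(U_v;\Lambda\mid\Gamma,R)\le h,$$

and so $\mathsf H_\mu(\zeta\mid\Gamma)\le h/\eta+h$.

On $E_0$ the second coordinate of $v$ is zero, and $e$ is not a parent of $b$. There $\zeta$ is a function of $R$ and the sources $U_b$ of $b$. Since $(U_b,\Lambda)$ is independent of $\Gamma$, the same argument gives $\mathsf H_\mu(\zeta\mid\Lambda)\le h/\eta+h$.

Finally, $\eta\,\mathsf I_\mu(\Gamma;\Lambda)\le\mathsf I(\Gamma;\Lambda\mid X_W,J)\le h$. Combining the three bounds,

$$\delta\log\ell\le\mathsf H_\mu(\zeta)\le\mathsf H_\mu(\zeta\mid\Gamma)+\mathsf H_\mu(\zeta\mid\Lambda)+\mathsf I_\mu(\Gamma;\Lambda)\le5h/\eta.$$

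This fails for large $\ell$, which proves Claim 2.

**All bows at once.** Start from a point mass and add one factor for each detectable bow of $H$. At each step, first choose $\delta$ so small that, by Claim 1, the finitely many graphs excluded so far remain excluded. Then choose $\ell$ by Claim 2.

The final distribution lies in $\mathcal M(H)$, and in no $\mathcal M(H')$ with $H'$ maximal and lacking a detectable bow of $H$. This remains true when the supports are enlarged by unused values. The excluded sets are closed, so the same holds on a nonempty open subset of $\Theta_H$. By (F2), its image contains a full-dimensional subset of $\mathcal P$. ∎

### A.6 Proofs of Theorem 3 and its corollaries

The usual completeness theorem gives one distribution at which a hedge prevents identification. We need this at almost every distribution. The construction below adapts parity and perturbation ideas of Shpitser and Pearl (2006) and Evans (2018).

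**Lemma 5.** *If a maximal graph $H$ has a hedge $(F',F)$, then almost all $P\in\mathcal M(H)$ are generated by two models within $H$ that have different effects.*

*Proof.* Take $\theta\in\Theta_H$ with positive kernels $k_v$. A *perturbation* consists of a connected set $C\supseteq F'$ and functions $g_v$, $v\in C$. Each $g_v$ has the same arguments as $k_v$ and sums to zero over $x_v$. To apply it, put new independent fair signs on the edges of a spanning tree of $C$. Then add to $k_v$ the product of $g_v$ and the signs at $v$.

Apply several small perturbations, each with its own signs. Expand the product of the kernels and average over the signs. A term survives only if it uses each perturbation at all or at none of its vertices. Since all the sets $C$ overlap, it uses at most one perturbation. So $P$ changes by the sum over perturbations of

$$E\Big[\prod_{v\in C}g_v\prod_{v\notin C}k_v\Big],$$

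where the expectation is over the original sources. Under the intervention the kernels of $A$ are absent, so perturbations that meet $A$ contribute nothing.

Label two values of each variable 0 and 1, and let $\pi$ swap them. Put $d_v=k_v(x_v\mid\cdot)-k_v(\pi x_v\mid\cdot)$. The first perturbation has $C=F'$ and $g_v=d_v$.

For each value $j$ of $X_{F\setminus F'}$, take a further perturbation with $C=F$. Let $I_v$ indicate that the parents of $v$ in $F\setminus F'$ agree with $j$. Choose any $j'_v\ne j_v$, and set

$$g_v=I_v\,d_v\quad(v\in F'),\qquad g_v=I_v\,k_v(j_v\mid\cdot)\big(1\{x_v=j_v\}-1\{x_v=j'_v\}\big)\quad(v\in F\setminus F').$$

Every vertex of $F\setminus F'$ has a child in $F$. Hence $\sum_j\prod_{F}g_v=\prod_{F'}d_v\prod_{F\setminus F'}k_v$.

Rescale the functions so that the first perturbation has a small overall factor $t\ne0$ and each of the others has factor $-t$. Then $P$ is unchanged. The effect changes by $t\Delta(\theta)$, where

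$$\Delta(\theta)=\sum_{S\subseteq F'}(-1)^{|S|}\psi_S(\theta)$$

and $\psi_S$ is the effect when the outputs of $S$ are swapped by $\pi$.

The polynomial map $\Delta$ is not identically zero. To see this, let each vertex of $Y^*\setminus Y$ choose one child in $Y^*$. Let each vertex of $Y^*$ output the sum modulo 2 of the parents that chose it. Under $\psi_S$, the parity of $X_Y$ is that of $|S|$. So $\Delta$ integrates $(-1)^{\text{parity}}$ to $2^{|F'|}$.

The parameters with positive kernels and $\Delta\ne0$ are therefore dense in $\Theta_H$. Their image is semialgebraic and dense in $\mathcal M(H)$, and (F5) completes the proof. ∎

**Proof of Theorem 3(a).** We first show that a maximal graph $H$ has a hedge if and only if the core has one or $H$ has a critical bow.

A hedge of the core is a hedge of $H$, and a critical bow $a\Rightarrow d$ gives the hedge $(\{d\},\{a,d\})$. Conversely, let $(F',F)$ be a hedge of $H$, and suppose that $H$ has no critical bow. Put $T'=\mathrm{top}(F')$ and $T=T'\cup\mathrm{top}(F)$. Then $(T',T)$ is a hedge of the core, for three reasons.

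- The last vertex of $F$ lies in $F'$, and hence in both tops. So $T'$ and $T$ are connected in the core by Lemma 3.
- A vertex of $T\setminus T'$ is not in $F'$. It therefore has a child in $F$, and by Lemma 3 a child in $T$.
- Let $a$ be the last vertex of $F\setminus Y^*$. It has a child in $F\cap Y^*$, so $a\in A$. A bow from $a$ into $F$ would be critical, so $a\in T$.

Now suppose that the core has no hedge and $P\in\mathcal P\setminus\mathcal B$. Every maximal graph $H$ generating $P$ is then free of hedges and has a formula by (F4). That formula agrees with the formula of the core on the positive part of $\mathcal M(G^\circ)$, which is Zariski dense in $\mathcal V$. So the two agree at $P$, and the effect is point identified.

Every other $P\in\mathcal P$ is generated by a maximal graph with a hedge, and Lemma 5 applies. ∎

**Proof of Theorem 3(b).** Adding edges never creates a separation. The admissible sets are therefore exactly the subsets of the bow sets of maximal graphs.

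In case 1, $\mathcal B$ is empty and part (a) applies.

In case 2, $\mathcal B$ contains the full-dimensional set $\mathcal P\cap\mathcal M(G^\circ)$, which gives the negative statement. For the positive one, take a maximal graph $H$ with bows on $\mathcal E$. Every maximal graph generating one of the distributions of Theorem 2(b) has bows on $\mathcal E$, and hence no critical bow. These distributions lie outside $\mathcal B$.

In case 3, if the core has a hedge, part (a) applies directly. Otherwise, let $P\in\mathcal P\cap\mathcal M(H)$, and let $\mathcal E$ be the set of detectable bows of $H$. Since cases 1 and 2 fail, $\mathcal E\cup\{c\}$ is admissible for some critical edge $c$. By Theorem 2(a), a maximal graph with these bows generates $P$. So $\mathcal P\subseteq\mathcal B$, and part (a) applies. ∎

**Lemma 6.** *Let $a$ be the only treatment, set to the value $d$, and let $y$ be the only outcome. Suppose that a maximal graph with $a\Rightarrow y$ generates $P\in\mathcal P$. Then the identified set consists of all distributions $P(X_y=\cdot\,,X_a=d)+P(X_a\ne d)\,\nu$, with $\nu$ arbitrary.*

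*Proof.* In any model the effect has this form. By Lemma 2(c), $y$ can be given all inputs of $a$, so it can recompute the value that $a$ would take without intervention. Let $y$ output a draw from $\nu$ whenever this value differs from $X_a$. This leaves $P$ unchanged and gives the stated effect. ∎

**Proof of Corollary 1.** In (a) no edge is detectable, so $\mathcal E$ is empty and the conditions of case 2 contradict each other.

For (b), let $a=m-1$ and $y=m$. A hedge would contain $a$ and $y$ and lie in $\mathrm{an}(y)$. The core has none, since no core spouse of $y$ is its ancestor.

Suppose that $a\Rightarrow y$ in some maximal graph $H'$, and let $H$ be another. Let $B$ be the maximal subset of $\mathrm{pa}(y)$ that contains $a$ and is connected in $H$. Take any $z\notin\{a,y\}$ in $\mathrm{pa}(B)\cup N_H[B]$, and put $W=\mathrm{an}\{z,y\}$.

Then $z$ and $a$ are joined in $H[W]=H'[W]$. The only child of $a$ is $y$, and $a\leftrightarrow y$ in $H'$. So $z$ is joined to $y$, and hence adjacent to it. Lemma 2(b) and (d) now give $a\Rightarrow y$ in $H$.

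The bow is thus present in all maximal graphs or in none. Apply Lemma 6 in the first case and Theorem 3(a) in the second. ∎

**Proof of Corollary 2.** Equality of separations can be checked in polynomial time (Hu and Evans, 2020). A maximal graph, and with it the core, can therefore be found by adding edges greedily. Detectability is a graph search. So $\mathcal E$ is a certificate, and the problem is in NP.

For hardness, take a formula in conjunctive normal form. Create a vertex $w$ for each literal and each clause, with a private parent $p_w$. Add vertices $z,a,e$, and use the order $z,(p_w),a,(w),e$. The edges are

$$z\to a,\qquad z,a,p_w\to w,\qquad a\leftrightarrow e,\qquad w\leftrightarrow e.$$

Add $w\leftrightarrow w'$ for all pairs, except complementary literals and pairs formed by a clause and one of its literals. Let $A=\{a\}$, and let $Y$ be the set of clauses.

Nonadjacent vertices can be separated, by (F1). For each edge $x\leftrightarrow y$ with $x<y$, some parent of $x$ is separated from $y$ by the empty set but not by $\{x\}$. So $x\to y$ occurs in no graph with these separations, and the graph is its own core.

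It has no hedge, because $e$ is the only spouse of $a$ and $e\notin\mathrm{an}(Y)$. The detectable edges are the edges $a\to w$, through the path $z\to a\leftrightarrow e$. The critical edges are those into clauses.

A set $\{a\to w:w\in Q\}$ is admissible if and only if $Q$ is a clique. Indeed, two nonadjacent members of $Q$ would become inseparable. If $Q$ is a clique, the new edges can only merge the district $\{a\}$ with a district containing some $w\in Q$. This changes nothing, since $\mathrm{fa}(a)\subseteq\mathrm{pa}(w)$.

Case 2 therefore applies if and only if some clique contains no clause and can be extended by none. Such a clique is a consistent set of literals that meets every clause. It exists if and only if the formula is satisfiable. ∎
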